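# The work of moving randomly perturbed points onto a curve in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell's problem is to move $n$ points onto a plane curve of $m$ pieces, keeping their order, so that the sorted lengths of the moves are lexicographically least. His splitting algorithm takes about $n$ operations in most experiments and about $n^2$ in others, where random errors in the data speed it up. We determine how much help such errors guarantee. Each point is perturbed independently and uniformly in a disc of radius $\delta$, the unperturbed points need moves of length at most $(\kappa-1)\delta$, and the answer must be optimal for distances that are altered by at most a small tolerance. For every curve, a simple splitting algorithm takes at most $(n+m)(n\kappa)^{1/2}$ operations on average, apart from logarithmic factors. For $m$ of magnitude $n$ and $1\le\kappa\le n$, we construct self-intersecting curves for which this bound is best possible in two senses. It is optimal up to logarithmic factors among methods that use only the Lipschitz continuity of the distances. Further, no algorithm has a smaller exponent, unless the satisfiability of Boolean formulae can be decided exponentially faster than by exhaustive search. In both senses the exponent is $3/2$ even when the unperturbed points lie in order on the curve.

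## 1. Introduction

Two pictures of one scene can be aligned by matching points on a curve in the first picture with the corresponding curve in the second. This application led Powell (1997) to the following calculation. The curve $\mathcal S=\{\underline s(t):0\le t\le T\}\subset\mathcal R^2$ consists of $m$ line segments and circular arcs, has a continuous direction, and may run over itself. We take $t$ to be arc length. Given points $\underline x_1,\ldots,\underline x_n$, we write $f_i(t)=\|\underline x_i-\underline s(t)\|_2$, and we call $\underline t\in\mathcal R^n$ feasible if

$$0\le t_1\le t_2\le\cdots\le t_n\le T. \tag{1.1}$$

A feasible vector is optimal if the list of the numbers $f_i(t_i)$, sorted with the largest first, is lexicographically least.

Powell finds the first number of the list by bisection, each trial being one sweep through the points and along the curve. He obtains the others by splitting the problem into smaller ones. The work is nearly proportional to $n$ in most of his experiments. In one family it grows like $n^2$, and there the times fall sharply when random errors are added to the points. One may therefore hope that some algorithm is nearly linear on every curve, provided that the data are noisy enough. We give strong evidence that there is no such algorithm, and we identify the correct order of the work.

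We employ the errors of those experiments. The curve and the points $\bar{\underline x}_i$ are arbitrary, and the data are

$$\underline x_i=\bar{\underline x}_i+\underline\varepsilon_i,\qquad i=1,2,\ldots,n, \tag{1.2}$$

the $\underline\varepsilon_i$ being independent and uniform on the disc with centre $0$ and radius $\delta$. Let $\bar h$ be the least value of $\max_i\|\bar{\underline x}_i-\underline s(t_i)\|_2$ subject to (1.1), and let $\kappa$ satisfy

$$\kappa\ge 1+\bar h/\delta. \tag{1.3}$$

Thus $\kappa=1$ means that the unperturbed points lie in order on $\mathcal S$.

Bisection requires a tolerance $\eta$, and we assume $0<\eta\le\delta$. Powell's Lemma 5 justifies his tolerance by altering the distances slightly. In the same spirit, we call a feasible vector an *$\eta$-solution* if it is optimal when the $f_i$ are replaced by some functions $\tilde f_i$ that satisfy $|\tilde f_i-f_i|\le\eta$ on $[0,T]$. Exact solutions are $\eta$-solutions, so our lower bounds apply to them too.

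Our upper bound is that an $\eta$-solution can be found in an expected number

$$\mathcal O\big((n+m)\,(n\kappa)^{1/2}\Lambda^3\big),\qquad \Lambda=\log\big(2n\kappa(T+\delta)/\eta\big), \tag{1.4}$$

of operations. Our main result is that this is essentially best possible when $m$ is of magnitude $n$ and $1\le\kappa\le n$. Any method that uses nothing about the $f_i$ except their Lipschitz continuity must examine $\Omega(n^{3/2}\kappa^{1/2}/\log n)$ pairs of a point and a piece. Further, for $\kappa=n^\theta$, any algorithm whose exponent is below $(3+\theta)/2$ gives an exponential improvement on exhaustive search for the satisfiability of Boolean formulae. The largest distance alone costs only $\mathcal O((n+m)\Lambda)$ operations, so the expense is due to the lexicographic requirement.

Several earlier works are relevant. Minimizing only the largest distance is closely related to the Fréchet distance with one-sided shortcuts (Ben Avraham et al., 2015), and a lexicographic matching of two curves is studied by Rote (2014). Averaging over perturbations of the worst data is the smoothed analysis of Spielman and Teng (2004). The closest result to (1.4) is due to Manthey and Tantau (2008), who sharpen a bound of Damerow et al. (2003). They show that, if $n$ numbers from $[0,1]$ receive independent uniform errors of size $\delta$, then the number of left-to-right maxima and the height of the search tree have worst expected magnitude $(n/\delta)^{1/2}+\log n$. We need such a bound for the optimal distances, which are not independent, because the position of each point on $\mathcal S$ may depend on all the errors.

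Conditional quadratic lower bounds for matching unperturbed curves begin with Bringmann (2014). Their derivation from general formulae is due to Abboud et al. (2016) and Abboud and Bringmann (2018), and we borrow their idea of encoding a formula gate by gate. We also borrow from Bille et al. (2022) the idea of sliding a pattern along a periodic text, so that the shortest window containing the pattern reveals a special pair. Subexponential algorithms for satisfiability with clauses of bounded width were reported in 2026 (see Kundu et al., 2026). We do not assume the hardness of that problem, and we know of no exponential improvement for general formulae.

The upper bound is proved in Section 2. The difficult curves are constructed in Section 3. The lower bounds are deduced in Section 4, where they are compared with Powell's experiments.

## 2. Some properties of splitting when the data are perturbed

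We use the tolerance to make the calculation discrete and free from ties. Let

$$M=\lfloor 2T/\eta\rfloor+1,\qquad \tau_u=\tfrac12(u-1)\eta,\quad u=1,\ldots,M,\qquad \omega=\eta/(2n^3M^2).$$

The *level* and the *key* of the pair $(i,u)$ are the positive integers

$$a(i,u)=\lfloor f_i(\tau_u)/\omega\rfloor+1,\qquad K(i,u)=\{a(i,u)-1\}\,nM+(i-1)M+u. \tag{2.1}$$

The keys are distinct, and a smaller level gives a smaller key. We seek integers $1\le u_1\le\cdots\le u_n\le M$ whose sorted keys $K(i,u_i)$ are lexicographically least. Equivalently, they minimize $\sum_i2^{K(i,u_i)}$. The solution $\underline u^*$ is unique, and we write $K_i^*=K(i,u_i^*)$. The functions

$$\tilde f_i(t)=\omega\,K(i,\lfloor 2t/\eta\rfloor+1)/(nM)$$

differ from $f_i$ by at most $\omega+\eta/2\le\eta$. Hence the parameters $t_i=\tau_{u_i^*}$ are an $\eta$-solution.

The algorithm is a plain form of Powell's. A subproblem has the constraints $c\le u_p\le\cdots\le u_q\le b$. For a trial integer $H$, a sweep sets $\alpha_{p-1}=c$, and lets $\alpha_i$, $i=p,\ldots,q$, be the least $u\in[\alpha_{i-1},b]$ such that $K(i,u)\le H$. By induction, $\alpha_i\le u_i$ holds for every vector of the subproblem whose keys are at most $H$. Therefore the sweep succeeds if and only if such a vector exists, which is Powell's Lemma 1.

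Doubling and bisection give the least successful $H$. It is the key of just one pair $(i,u)$, so the solution has $u_i^*=u$. The algorithm then treats the two subproblems

$$c\le u_p\le\cdots\le u_{i-1}\le u\qquad\text{and}\qquad u\le u_{i+1}\le\cdots\le u_q\le b$$

recursively. This is valid because the objective function is a sum.

An operation means an arithmetic operation, a comparison, an evaluation of an elementary function, or a rounding to an integer of $\mathcal O(\Lambda)$ bits. For fixed $i$, the condition $K(i,u)\le H$ says that $\underline s(\tau_u)$ is in a disc with centre $\underline x_i$, whose radius changes at most once as $u$ increases. A disc meets a piece of $\mathcal S$ in at most two intervals. Thus a sweep advances to the next point or to the next piece in $\mathcal O(1)$ operations.

There is a feasible vector whose distances are at most $\bar h+\delta\le\kappa\delta$. Rounding it down to the grid shows that every level of $\underline u^*$ is at most

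$$\bar a=\lfloor(\kappa\delta+\eta/2)/\omega\rfloor+1\le 2\kappa\delta/\omega. \tag{2.2}$$

Hence each subproblem requires $\mathcal O(\Lambda)$ sweeps. The subproblems at any one depth have disjoint sets of points, and their intervals $[c,b]$ overlap only at end-points. The total work is therefore

$$\mathcal O\big((n+m)\,\Lambda\,D\big), \tag{2.3}$$

where $D\le n$ is the depth of the recursion.

In order to bound $D$, we require that the distance from a perturbed point to a fixed set is not concentrated, however complicated the set may be. The proof is a version of a classical argument on parallel sets (Kneser, 1951).

**Lemma 1** For every $i$, every fixed nonempty $J\subset\{1,\ldots,M\}$ and every integer $a\ge1$, the probability that $\min\{a(i,u):u\in J\}=a$ is at most $\mu_a=16/a+8\omega/\delta$.

**Proof** Let $X=\{\underline s(\tau_u):u\in J\}$. Let $E$ be the set of positions of $\underline x_i$, in its disc of radius $\delta$, whose distance from $X$ is in $[(a-1)\omega,a\omega)$. We ignore the null set on which the nearest point of $X$ is not unique. For each integer $j$ in the range $0\le j\le\min[(a-1)/2,\,\delta/\omega]$, we form $E_j$ by moving every point of $E$ a distance $j\omega$ towards its nearest point of $X$.

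The move preserves the nearest point, so it is one-to-one. It at most halves the distance to that point, so polar coordinates show that $E_j$ has at least half the area of $E$. The sets $E_j$ are disjoint, because their distances from $X$ lie in disjoint intervals, and they are all in one disc of radius $2\delta$. There are at least $\min[a/2,\,\delta/\omega]$ of them. Hence the area of $E$ is at most $8\pi\delta^2\max[2/a,\,\omega/\delta]$, as required. □

It follows from (2.2) that

$$\mu=\sum_{a=1}^{\bar a}\mu_a\le16\,(1+\ln\bar a+\kappa)=\mathcal O(\kappa\Lambda). \tag{2.4}$$

We call the data *regular* if $a(i,u)\ne a(i',u')$ holds for all $u$ and $u'$ whenever $i\ne i'$. The part of any circle inside a disc of radius $\delta$ has length at most $2\pi\delta$, so $a(i,u)$ takes any given value with probability at most $2\omega/\delta$. By independence, the data fail to be regular with probability at most $n^2M^2\omega/\delta\le1/(2n)$.

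For any index $r$, we say that $i\le r$ is a *left record of $r$* if $K_i^*$ is the largest of $K_i^*,K_{i+1}^*,\ldots,K_r^*$. Right records are defined symmetrically. Each subproblem is split at its largest optimal key, so each subproblem that contains $r$ is split at a left or right record of $r$. It is therefore sufficient to count records.

Let $i_1<\cdots<i_R=r$ be the left records of $r$, let $a_j=a(i_j,u^*_{i_j})$, and put $i_0=0$ and $u_0^*=1$. For regular data we have $a_1>\cdots>a_R$. We attach two sweeps to the $j$-th record.

The forwards sweep starts with $\alpha_{i_{j-1}}=u^*_{i_{j-1}}$. For $i_{j-1}<i<i_j$, it lets $\alpha_i$ be the least $u\ge\alpha_{i-1}$ such that $a(i,u)\le a_j$. Its result is $c_j=\alpha_{i_j-1}$.

The backwards sweep starts with $\beta_{r+1}=u_r^*$. For $r\ge i>i_j$, it lets $\beta_i$ be the greatest $u\le\beta_{i+1}$ such that $a(i,u)\le a_j$. Its result is $b_j=\beta_{i_j+1}$.

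**Lemma 2** If the data are regular, then both sweeps succeed, $u^*_{i_j}$ is in $[c_j,b_j]$, and it minimizes $K(i_j,\cdot)$ on that interval.

**Proof** The largest of the keys $K_i^*$, $i_{j-1}<i\le r$, belongs to $i_j$, so all their levels are at most $a_j$. Induction gives $\alpha_i\le u_i^*$ and $\beta_i\ge u_i^*$ throughout the sweeps, which proves the first two assertions.

Suppose that some $u\in[c_j,b_j]$ satisfies $K(i_j,u)<K^*_{i_j}$. We replace the components $u_i^*$, $i_{j-1}<i\le r$, by the numbers $\alpha_i$, then $u$, and then the numbers $\beta_i$. The ordering is preserved. By regularity, the new levels for $i\ne i_j$ are strictly less than $a_j$. Hence every new key is less than $K^*_{i_j}$, which contradicts optimality. □

Lemma 1 cannot be applied to the intervals $[c_j,b_j]$ one after another, because each of them depends on points on both sides of $i_j$. We avoid this difficulty by a device from range minimum searching (Bender and Farach-Colton, 2000). Let $2^{k_j}$ be the greatest power of two that does not exceed $b_j-c_j+1$. Then $[c_j,b_j]$ is the union of the integer intervals

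$$[c_j,\;c_j+2^{k_j}-1]\qquad\text{and}\qquad[b_j-2^{k_j}+1,\;b_j]. \tag{2.5}$$

We say that the record is *forwards* if $u^*_{i_j}$ is in the first interval, and *backwards* otherwise. In either case $u^*_{i_j}$ minimizes $K(i_j,\cdot)$ on the corresponding interval, which is determined by $k_j$ and only one of the sweeps. There are at most $\lambda=\lceil\log_2(2nM)\rceil$ possible values of $k_j$.

**Lemma 3** The expected value of $D$ is $\mathcal O((n\kappa)^{1/2}\Lambda^2)$.

**Proof** A *list* of length $\nu$ is a sequence of $\nu$ triples $(i,a,k)$, in which the indices $i$ increase strictly, the levels $a\le\bar a$ decrease strictly, and $0\le k<\lambda$. Its weight is the product of its numbers $\mu_a$. The total weight of these lists is at most

$$\frac{n^\nu}{\nu!}\,\frac{\mu^\nu}{\nu!}\,\lambda^\nu\le\Big(\frac{e^2n\lambda\mu}{\nu^2}\Big)^{\nu}\le4^{-\nu},\qquad \nu\ge6\,(n\lambda\mu)^{1/2}. \tag{2.6}$$

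We set $\nu_1=\lceil6(n\lambda\mu)^{1/2}\rceil+\lambda$ and $\nu_2=\lambda(\nu_1+1)$.

First we count backwards records. We fix a pair $(r,v)$ and a list of length $\nu_1$ whose indices are at most $r$. For each triple $(i,a,k)$, we sweep backwards at level $a$ from $\beta_{r+1}=v$ down to $\beta_{i+1}$. We test whether $a$ is the least level of the $i$-th point on the interval of $2^k$ integers that ends at $\beta_{i+1}$. A test fails if its sweep fails or if its interval leaves $[1,M]$.

The interval, and the outcomes of the tests with larger indices, depend only on $\underline x_{i+1},\ldots,\underline x_n$. By revealing the points in reverse order and applying Lemma 1, we find that the probability of passing all the tests is at most the weight of the list. If the data are regular and some $r$ has at least $\nu_1$ backwards records, then Lemma 2 provides a pair and a list that pass. This event therefore has probability at most $nM4^{-\nu_1}\le2^{-\lambda}$.

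Next suppose that the data are regular, and that some $r$ has fewer than $\nu_1$ backwards records but at least $\nu_2$ forwards records. The first $\nu_2$ forwards records form at most $\nu_1$ runs of consecutive records. We describe them by their list, by the division of the list into runs, and by the starting pair $(i_{j-1},u^*_{i_{j-1}})$ of the first sweep of each run. Each list has at most $2^{\nu_2}(nM)^{\nu_1}$ such descriptions.

We fix a description, and we test its triples $(i,a,k)$ in order. We sweep forwards at level $a$ as far as $\alpha_{i-1}$, we find the minimizer of $K(i,\cdot)$ on the interval of $2^k$ integers that begins at $\alpha_{i-1}$, and we test whether its level is $a$. At the beginning of a run, the sweep starts from the specified pair. Otherwise it starts from the index and the minimizer of the previous test.

Now the interval and the earlier outcomes depend only on $\underline x_1,\ldots,\underline x_{i-1}$, so again the probability of passing all the tests is at most the weight of the list. By Lemma 2 and induction along each run, the description of the actual records reproduces their positions and passes. Hence the supposed event has probability at most

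$$2^{\nu_2}\,2^{\lambda\nu_1}\,4^{-\nu_2}=2^{-\lambda}\le 1/(2n).$$

The argument does not depend on how the keys break ties within a level, so it applies equally to right records. Allowing also for irregular data, we have $D\le2(\nu_1+\nu_2)$ except with probability $5/(2n)$. The lemma follows from $D\le n$, $\lambda=\mathcal O(\Lambda)$ and (2.4). □

Combining the lemma with (2.3) gives the upper bound.

**Theorem 4** The algorithm always returns an $\eta$-solution. For every curve and all unperturbed points, its expected number of operations on the data (1.2) has the bound (1.4). □

## 3. Some details of a difficult example

The example makes the lexicographic rule try $L$ thresholds in turn, each trial involving a long part of the curve. The thresholds differ by about $1/L$, which may be far less than $\delta$, so they have to be protected from the errors. We use the fact that a point between two parallel lines at separation $2h$ is never further than $h$ from the nearer line, while in a large group of perturbed points some point nearly attains this distance.

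It is convenient to begin with words. *Letters* are integers, and a *pattern* is a sequence of letters. A *symbol* has an interval of letters that it *accepts*, and a *height* in $\{\frac12\}\cup[1,2]$, which is $\frac12$ unless we say otherwise. A *text* is a sequence of symbols. A letter that is written in a text denotes a symbol that accepts only that letter. An *embedding* of a pattern in a text is a strictly increasing map of positions that takes each letter to a symbol that accepts it.

Let $A_1,\ldots,A_N$ be patterns of length at most $\sigma$, and let $B_0,\ldots,B_{N+L-1}$ be texts of length $\mathcal O(\sigma^2)$ whose heights are $\frac12$. They involve only the letters $1,\ldots,\sigma$, and they will be chosen in Section 4. We call the shift $\ell\in\{1,\ldots,L\}$ *good* if $A_i$ embeds in $B_{i+\ell-1}$ for at least one $i$.

We let $\#,z,g_1,\ldots,g_L$ be the next $L+2$ letters. For $0<\delta\le4$ we define

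$$\gamma=\frac1{2L+1},\qquad h_\ell=1+2\ell\gamma,\qquad \rho=\big\lceil(1+4\delta/\gamma)\ln(20L+20)\big\rceil. \tag{3.1}$$

Using powers for repetition, the pattern and the text of the example are

$$\left.\begin{array}{l}P=g_L^{\rho}\,g_{L-1}^{\rho}\cdots g_1^{\rho}\;\,A_1\#\,A_2\#\cdots A_N\#\;\,z^{\rho}\\[3pt] Z=G_L\,G_{L-1}\cdots G_1\;\,Z_0\,Z_1\cdots Z_{N+L-1}\;\,Z_\infty,\qquad Z_j=W_j\,B_j\,\#\,Q_j\,U\,\#\end{array}\right\}. \tag{3.2}$$

For $\ell=1,\ldots,L$, each of the texts $G_\ell$, $W_\ell$ and $Q_{N+\ell-1}$ consists of $\rho$ equal symbols. Those of $G_\ell$ accept $g_\ell$ and have height $h_\ell$. Those of $W_\ell$ accept all of $g_1,\ldots,g_L$ and have height $\frac12$. Those of $Q_{N+\ell-1}$ accept $z$ and have height $h_\ell-\gamma$. The other $W_j$ and $Q_j$ are empty. The text $U$ has $\sigma$ symbols that accept $1,\ldots,\sigma$, so every $A_i$ embeds in it. Finally, $Z_\infty$ is a copy of $P$ in which every height is $2=h_L+\gamma$.

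We call $A_1\#\cdots A_N\#$ the *body* of $P$. The *$\ell$-th window* is the part of $Z$ strictly between $W_\ell$ and $Q_{N+\ell-1}$.

**Lemma 5** The body embeds in the $\ell$-th window if and only if $\ell$ is good.

**Proof** The window contains $2N-1$ symbols $\#$. Let an embedding take the $i$-th $\#$ of the body to the $k_i$-th of them, and put $k_0=0$. There is a least $i\ge1$ such that $k_i\le2i-1$. It satisfies $k_{i-1}\ge2i-2$, so $k_{i-1}=2i-2$ and $k_i=2i-1$. Hence $A_i$ is embedded in $W_{i+\ell-1}B_{i+\ell-1}$, and the first of these two texts accepts none of its letters.

Conversely, let $A_i$ embed in $B_{i+\ell-1}$. We take $A_i\#$ to $B_{i+\ell-1}\#$. We take $A_j\#$ to the ending $U\#$ of $Z_{j+\ell-1}$ if $j<i$, and to the ending $U\#$ of $Z_{j+\ell-2}$ if $j>i$. □

We now pass to the plane. A separator, namely the letter $0$, is inserted after every letter of $P$ and after every symbol of $Z$. Each letter $k\ge1$ of the pattern gives the unperturbed point $(20k,y_0)$, and each separator gives $(0,\frac12)$. We take either $y_0=0$, or $y_0=2$ with $\delta=4$. Thus a perturbed point $(x,y)$ of the letter $k$ satisfies $|x-20k|\le4$ and $|y|\le6$. Its distance is at least $3$ from the set $\mathcal F$ that remains when all the boxes $\{|x-20j|<7,\ |y|<9\}$, $j$ an integer, are removed from the plane.

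A symbol of height $h$ that accepts $[k',k'']$ gives a *comb*. The comb has fourteen horizontal *teeth*

$$20k'-7\le x\le20k''+7,\qquad y=13h,\ 11h,\ \ldots,\ -11h,\ -13h, \tag{3.3}$$

joined in this order by semicircles of radius $h$ at alternate ends. The semicircles lie in $\mathcal F$.

The curve $\mathcal S$ runs through the combs in the order of the text. Each comb is linked to the next by a bounded number of segments and arcs in $\mathcal F$, with continuous direction. Such a link can go up one of the vertical corridors of width $6$ between the boxes, pass above the boxes, and come down the corridor at which the next comb begins. Combs may overlap in the plane, so "on a comb" always refers to the parameter $t$.

We require two consequences of this geometry. Firstly, every embedding of $P$ in $Z$ provides a feasible vector in which the distance of each point is at most the height of its symbol. Indeed, each point goes to the nearest tooth of its comb, and the following separator goes to the following comb.

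Secondly, every feasible vector whose distances are less than $3$ induces an embedding of $P$ in $Z$. Indeed, each point is then on a tooth of a comb that accepts its letter, and the separators prevent two letters from sharing a comb.

The embedding of $P$ in $Z_\infty$ shows that $\bar h\le2$. If $y_0=2$, then it shows that $\bar h=0$.

We call a perturbed point *sharp* if $|y|\le\gamma/4$. Its distance from the teeth of a comb of height $h$ is at least $h-\gamma/4$. Every point other than a separator is sharp with probability at least $\min[1,\gamma/(4\delta)]$. For $y_0=0$, this holds because the density of $y$ is symmetric and unimodal on $[-\delta,\delta]$. For $y_0=2$, it holds because the density exceeds $1/8$ on $|y|\le1/12$.

Let $\mathcal E$ be the event that each of the $L+1$ groups $g_L^\rho,\ldots,g_1^\rho,z^\rho$ includes a sharp point. The choice of $\rho$ gives $\mathcal E$ a probability of at least $19/20$.

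We say that a vector is *plain* if it puts all the points of $g_\ell^\rho$ on the combs of $G_\ell$, for every $\ell$.

**Lemma 6** Let $\mathcal E$ occur, and let $\underline t$ be an $\eta$-solution with $\eta\le\gamma/4$. Then $\underline t$ is plain if and only if no shift is good.

**Proof** If $\underline t'$ is feasible and agrees with $\underline t$ before the index $p$, then

$$\max_{i\ge p}f_i(t_i)\le\max_{i\ge p}f_i(t_i')+\gamma/2. \tag{3.4}$$

Otherwise the change to $\underline t'$ would reduce the largest of the numbers $\tilde f_i(t_i)$, $i\ge p$, and would preserve the earlier ones, which would be a lexicographic improvement.

One embedding of $P$, which we call standard, takes each $g_\ell^\rho$ to $G_\ell$, each $A_i\#$ to the ending $U\#$ of $Z_{i-1}$, and $z^\rho$ to $Q_N$. Using it in (3.4) with $p=1$, we see that the distances of $\underline t$ are less than $3$. Thus $\underline t$ induces an embedding. We let $p_\ell$ be the index of the separator just before the group $g_\ell^\rho$, except that $p_L=1$.

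Suppose that $\underline t$ is not plain, and let $\ell$ be the greatest integer such that some $g_\ell$ is not taken to $G_\ell$. That letter goes beyond $G_1$, and so do the $(\ell-1)\rho$ letters of the later groups $g_{\ell-1}^\rho,\ldots,g_1^\rho$. There are only $(\ell-1)\rho$ symbols in $W_1,\ldots,W_{\ell-1}$, so the last $g_1$ is in or after $W_\ell$. Hence the body is after $W_\ell$.

The groups before $g_\ell^\rho$ are on their standard combs, so we may switch to the standard embedding at the index $p_\ell$. Its distances from there on are at most $h_\ell$. By (3.4), a sharp point of $z^\rho$ is on a comb whose height is at most $h_\ell+3\gamma/4$. Every symbol after $Q_{N+\ell-1}$ that accepts $z$ has height at least $h_\ell+\gamma$. Hence the body is before $Q_{N+\ell-1}$, and Lemma 5 shows that $\ell$ is good.

Conversely, suppose that $\underline t$ is plain and that $\ell$ is good. A sharp point of $g_\ell^\rho$ has distance at least $h_\ell-\gamma/4$. From the index $p_\ell$ on, however, we may take $g_\ell^\rho\cdots g_1^\rho$ to $W_1,\ldots,W_\ell$, the body to the $\ell$-th window, and $z^\rho$ to $Q_{N+\ell-1}$. All the new distances are at most $h_\ell-\gamma$, which contradicts (3.4). □

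It remains to relate the size of the example to $\kappa$. If $\kappa\ge3/2$, we pick $y_0=0$ and $\delta=2/(\kappa-1)$. If $1\le\kappa<3/2$, we pick $y_0=2$ and $\delta=4$. In both cases (1.3) holds and $2/\kappa\le\delta\le6/\kappa$. It follows from (3.1) that the numbers of points and pieces are

$$\mathcal O\big((L+L^2/\kappa)\log(2L)+(N+L)\,\sigma^2\big). \tag{3.5}$$

Thus a problem of size $n$ has room for about $(n\kappa)^{1/2}$ thresholds, which agrees with the depth in Lemma 3.

## 4. Lower bounds

For $1\le\kappa\le n$, let $\mathcal P(n,\kappa)$ be the class of problems of the form (1.2)–(1.3) that have at most $n$ points, at most $n$ pieces, $\eta=1/n\le\delta\le4$ and $T\le n^3$. Theorem 4 solves each of them in $\mathcal O(n^{3/2}\kappa^{1/2}\log^3n)$ expected operations.

The example belongs to this class whenever $n$ is large and bounds its numbers of points and pieces. Indeed, $\delta\ge2/\kappa>1/n$, and each piece can be given length $\mathcal O(n)$. Further, there are more than $L$ combs of $27$ pieces, so $\eta=1/n$ satisfies the condition of Lemma 6.

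Our first bound needs no hypothesis, but it restricts the method. A *Lipschitz method* learns about the points only by *requests*, each of which reveals one function $f_i$ on the whole of one piece. It must return an $\eta$-solution, with probability at least $2/3$ if it is randomized, whenever the $f_i$ are nonnegative functions with Lipschitz constant one. Its other computations are free. The algorithm of Section 2 is a Lipschitz method. The sweeps and splitting rules of Section 2 of Powell (1997) also make no use of the geometry of the plane.

**Theorem 7** There is a constant $c>0$ such that, for all sufficiently large $n$ and all $\kappa\in[1,n]$, the class $\mathcal P(n,\kappa)$ includes a problem on which every Lipschitz method makes at least $c\,n^{3/2}\kappa^{1/2}/\log n$ requests on average.

**Proof** We take $\sigma=2$, we let every $A_i$ be the letter $1$, and we let every $B_j$ be one symbol that accepts only $2$. Then no shift is good. We set

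$$N=\lfloor c_0n\rfloor\qquad\text{and}\qquad L=\lfloor c_0(n\kappa)^{1/2}/\log n\rfloor.$$

By (3.5), there are at most $n$ points and pieces if the constant $c_0$ is small enough. We fix any errors for which $\mathcal E$ occurs. By Lemma 6, every $\eta$-solution is plain.

For $1\le i\le N$ and $1\le\ell\le L$, let $f$ be the distance function of the point of $A_i$, and let $t_0$ be the parameter of the middle of the seventh tooth of the comb of $B_{i+\ell-1}$. We form an altered problem by replacing $f(t)$ by $\min[f(t),|t-t_0|]$ on that comb. At the ends of the comb we have $f(t)<40$ and $|t-t_0|>90$, so the Lipschitz constant is still one.

In the altered problem, the point of $A_i$ can be put on this comb at no cost, as if $A_i$ embedded in $B_{i+\ell-1}$. The functions of the other points are unchanged. Therefore the last paragraph of the proof of Lemma 6 shows that no $\eta$-solution of the original problem is an $\eta$-solution of the altered one.

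A method behaves identically on the two problems until it requests $f$ on a piece of this comb. It returns an $\eta$-solution of the original problem with probability at least $2/3$ in one case and at most $1/3$ in the other. Hence, on the original problem, it makes such a request with probability at least $1/3$. Different pairs $(i,\ell)$ require different requests. Averaging over the errors, we find at least $\frac{19}{60}NL$ requests. □

An unrestricted algorithm could exploit the repetitions in this choice of $A_i$ and $B_j$. We prevent that by making them encode a Boolean formula. Let the formula have two-input AND and OR gates, with variables or their negations at the leaves. Its nodes are numbered $1,\ldots,\sigma$, each gate having a larger number than its inputs. We divide the variables into a first set and a second set.

**Lemma 8** For each assignment $\phi$ of the first set there is a pattern $A(\phi)$ of length at most $\sigma$, and for each assignment $\psi$ of the second set there is a text $B(\psi)$ of length $\mathcal O(\sigma^2)$, such that $A(\phi)$ embeds in $B(\psi)$ if and only if $(\phi,\psi)$ satisfies the formula. They involve only the letters $1,\ldots,\sigma$, and each can be formed in $\mathcal O(\sigma^2)$ operations.

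**Proof** We construct a pair $(A,B)$ for each node $k$, using no letter greater than $k$. If $k$ is a leaf of the first set, then $B$ is empty, and $A$ is empty if the leaf is true and is the letter $k$ otherwise. If $k$ is a leaf of the second set, then $A=k$, and $B$ is $k$ if the leaf is true and is empty otherwise.

For a gate $k$ whose inputs have the pairs $(A',B')$ and $(A'',B'')$, we let

$$A=A'\,k\,A'',\qquad B=\begin{cases}B'\,k\,B''&\text{for AND},\\ B'\,k\,U_k\,k\,B''&\text{for OR},\end{cases} \tag{4.1}$$

where $U_k$ has $\sigma$ symbols that accept $1,\ldots,k-1$. The letter $k$ of $A$ must go to a displayed symbol $k$. In the AND case, both smaller embeddings are therefore necessary and sufficient. In the OR case, $U_k$ can hold either $A'$ or $A''$. Hence the first $k$ can be used if and only if $A'$ embeds in $B'$, and the second if and only if $A''$ embeds in $B''$. □

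The next theorem is a reduction, so its hypothesis and conclusion refer to the same kind of machine. The machine may have real arithmetic and random real numbers. It may also be an ordinary randomized one that reads the coordinates digit by digit, because the digits of the errors can be drawn when they are needed.

**Theorem 9** Let $0\le\theta\le1$ and $0<\zeta\le\frac12$. Suppose that, for every problem of $\mathcal P(n,n^\theta)$, some algorithm returns an $\eta$-solution within $\mathcal O(n^{(3+\theta)/2-\zeta})$ operations, with probability at least $2/3$ over the errors and its own random choices. Then the satisfiability of formulae with $v$ variables and $\sigma$ nodes can be decided, with bounded probability of error, in $2^{(1-\zeta/2)v}\sigma^{\mathcal O(1)}$ operations.

**Proof** We may assume that $v$ is large and at most $\sigma$. We put $v_1=\lceil2v/(3+\theta)\rceil$ variables in the first set, and we take

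$$N=2^{v_1},\qquad L=2^{v-v_1}\le N^{(1+\theta)/2},\qquad\kappa=N^\theta.$$

Let $\phi_1,\ldots,\phi_N$ and $\psi_0,\ldots,\psi_{L-1}$ be the assignments of the two sets. We form the example of Section 3 with $A_i=A(\phi_i)$ and $B_j=B(\psi_{j\bmod L})$. For each $i$, the numbers $i+\ell-1$ run through all the residues modulo $L$. Hence the formula is satisfiable if and only if some shift is good.

By (3.5), the numbers of points and pieces are bounded by an integer $n\ge N$ that satisfies $n=\mathcal O(N\sigma^2)$. Thus $\kappa\le n^\theta$, and the problem is in $\mathcal P(n,n^\theta)$.

We draw the errors, we run the algorithm up to its time limit, and we declare the formula satisfiable unless the output is plain. By Lemma 6, the answer is correct with probability at least $\frac23-\frac1{20}>0.6$, which can be increased by repetition. The construction costs $\mathcal O(n)$ operations, and the exponent $(3+\theta)/2-\zeta$ is at least one. Therefore the work is at most

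$$N^{(3+\theta)/2-\zeta}\,\sigma^{\mathcal O(1)}\le2^{\,v-2\zeta v/(3+\theta)}\,\sigma^{\mathcal O(1)}\le2^{(1-\zeta/2)v}\,\sigma^{\mathcal O(1)}.\qquad\square$$

Theorems 4, 7 and 9 give the exponent $(3+\theta)/2$ throughout $0\le\theta\le1$, unconditionally for Lipschitz methods and conditionally for all algorithms. In the "one cycle" columns of Powell's Table 2 that have random errors, $\kappa$ is of magnitude $n$, and the quadratic growth that he observed is the best guarantee that is available for general curves. In his other tabulated experiments with random errors, $\kappa$ is bounded and the growth is nearly linear. Our results show that this depends on the particular curves and unperturbed points, because the exponent is $3/2$ even for $\kappa=1$.

Powell associates slow cases with points that are much closer to their neighbours than to the curve. That feature is not necessary. In our example adjacent points are at least $12$ apart, while no optimal move is longer than $2$.

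The results have some limits. Theorem 4 concerns the simplified algorithm of Section 2 and $\eta$-solutions, and we have not analysed the additional devices of Powell's program. The lower bounds use curves that overlap themselves many times and that have about as many pieces as there are points. We have not determined the exponent for simple curves, or for $m$ much smaller than $n$.

## References

A. Abboud and K. Bringmann (2018), "Tighter connections between Formula-SAT and shaving logs", in *Proceedings of ICALP 2018*.

A. Abboud, T.D. Hansen, V. Vassilevska Williams and R. Williams (2016), "Simulating branching programs with edit distance and friends", in *Proceedings of STOC 2016*.

R. Ben Avraham, O. Filtser, H. Kaplan, M.J. Katz and M. Sharir (2015), "The discrete and semicontinuous Fréchet distance with shortcuts via approximate distance counting and selection", *ACM Transactions on Algorithms*, Vol. 11 (arXiv:1310.5245).

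M.A. Bender and M. Farach-Colton (2000), "The LCA problem revisited", in *Proceedings of LATIN 2000*.

P. Bille, I.L. Gørtz, S. Mozes, T.A. Steiner and O. Weimann (2022), "The fine-grained complexity of episode matching", in *Proceedings of CPM 2022*.

K. Bringmann (2014), "Why walking the dog takes time: Fréchet distance has no strongly subquadratic algorithms unless SETH fails", in *Proceedings of FOCS 2014*.

V. Damerow, F. Meyer auf der Heide, H. Räcke, C. Scheideler and C. Sohler (2003), "Smoothed motion complexity", in *Proceedings of ESA 2003*.

M. Kneser (1951), "Über den Rand von Parallelkörpern", *Mathematische Nachrichten*, Vol. 5, pp. 241–251.

M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi (2026), "After ETH: foundations of subexponential parameterized algorithms", arXiv:2612.03668.

B. Manthey and T. Tantau (2008), "Smoothed analysis of binary search trees and quicksort under additive noise", in *Proceedings of MFCS 2008*.

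M.J.D. Powell (1997), "An optimal way of moving a sequence of points onto a curve in two dimensions", Report DAMTP/1997/NA21, University of Cambridge (revised May, 1998).

G. Rote (2014), "Lexicographic Fréchet matchings", in *Abstracts of the 30th European Workshop on Computational Geometry*.

D.A. Spielman and S.-H. Teng (2004), "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM*, Vol. 51, pp. 385–463.
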